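# FIRST-ORDER SUPERIORITY OF SMOOTHED OVER UNSMOOTHED CONDITIONAL DISTRIBUTION FUNCTION ESTIMATORS ON SOBOLEV CLASSES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair with continuous marginals, and let $G_x$ be the conditional distribution function of $Y$ given $X=x$. Mehra, Rama Krishnaiah and Rao showed that a smoothed rank nearest neighbor estimator of $G_x$ has the same limiting variance as the unsmoothed one, and saves a vanishing fraction of the sample. We extend their limit theorem to kernels that do not collapse to an indicator, and construct a rank estimator that saves a fixed fraction.

The main comparison uses maximal mean integrated squared error over Sobolev classes on the rank scale, of integer order $\beta\ge2$ in the covariate and mixed order $s>0$ in the response. The new estimator is asymptotically minimax, constant included, without knowledge of $s$ or of the radius. Linear estimators with weights determined by the covariates and a vanishing response bandwidth asymptotically need at least $\zeta(2)/\zeta(2+s/\beta)$ times as many observations, and this factor is exact. Every estimator, linear or not, that uses the responses at level $y$ only through the indicators $I_{[Y_i\le y]}$ also loses a fixed fraction.

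## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a random vector $(X,Y)$ in $\mathbb R^2$ with distribution function (d.f.) $H$ and continuous marginals $F$ and $G$. Write $F_n,G_n$ for the empirical marginals and $G_x$ for the conditional d.f. of $Y$ given $X=x$. The rank nearest neighbor (RNN) estimator of Yang [23] and Stute [20] averages the indicators $I_{[Y_i\le y]}$ with weights proportional to $k((F_n(X_i)-F_n(x))/a)$.

Mehra, Rama Krishnaiah and Rao [15] smoothed these indicators. Their main theorem ([15, Theorem 3.1]) gives an almost sure (a.s.) rate and a normal limit with variance $G_x(y)(1-G_x(y))\int k^2$, which is also the variance of the unsmoothed estimator. Accordingly their Theorem 4.1, a conditional analogue of Falk [6], finds asymptotic relative efficiency one and a saving of a fraction $O(a)$ of the sample.

For unsmoothed estimators finer limit theorems are known; see Horváth and Yandell [11] and Portier [19]. For smoothed ones, Hansen [10] and Li and Racine [13] allow a separate response bandwidth, and again obtain a variance reduction of lower order. The recent variance reduction of Merai [16] comes from recursive weights in the covariate. Brunel, Comte and Lacour [2] and Pic et al. [17] give minimax rates, which do not separate the two kinds of estimator. In the unconditional problem, Chacón, Monfort and Tenreiro [3] found a first-order gain for a special class of distributions.

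Our purpose is to show that smoothing a conditional d.f. brings a first-order gain, and to determine the largest gain possible. Put $\psi_l(v)=\sqrt2\sin\pi lv$ and $\chi_l(v)=\sqrt2(\pi l)^{-1}\cos\pi lv$, and consider

$$\widehat G_{nx}(y)=\sum_{i=1}^n w_{i0}(x)I_{[Y_i\le y]}+\sum_{l=1}^K\psi_l(G_n(y))\sum_{i=1}^n\{w_{il}(x)-w_{i0}(x)\}\chi_l(G_n(Y_i)).\tag{1.1}$$

The $w_{il}$ are RNN weights whose bandwidth depends on $l$. Thus each of the first $K$ sine components of the indicator has its own neighborhood, and $K=0$ is the unsmoothed estimator. We prove the following.

1. The limit theorem of [15] extends to uniformly Lipschitz kernels of bounded variation in the response, for all $a\to0$ with $na\to\infty$ (Theorem 3.1). At every smooth point with positive conditional density and nonzero leading bias, some tuning of (1.1) has a limit law with smaller second moment than the best unsmoothed tuning of the same kernel (Corollary 3.1).
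2. Under a global Sobolev condition, the normalized integrated squared error has an explicit a.s. limit (Theorem 3.2). A data-driven tuning gives a first-order gain at each absolutely continuous $H$ with nonzero leading bias and mixed smoothness at least $1/2$ (Theorem 4.1).
3. Our main result, Theorem 4.2, concerns maximal integrated risk over these Sobolev classes. A data-driven form of (1.1) is asymptotically optimal among all estimators. The best linear estimator of the type used in [10], [13] and [15, Section 4] has efficiency exactly $\zeta(2+s/\beta)/\zeta(2)$. For $s>0$, no unsmoothed estimator is efficient.
4. At a fixed point $(x,y)$, for $s=2$ and copula density at most 2, the ratio of maximal mean squared errors in favor of (1.1) is unbounded as $G(y)\to0$ (Theorem 4.3).

Several ingredients are borrowed. The sine expansion is that of Durbin and Knott [4]. Separate regressions for the series coefficients of a conditional density are used by Izbicki and Lee [12]. The filter and least favorable variances come from Pinsker [18], whose theory Efromovich [5] developed for conditional densities. The use of the van Trees inequality follows Belitser and Levit [1], and the selection rule is standard sample splitting [8, Chapter 7]. To our knowledge, the first-order separation and its constant are new.

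Section 2 lists the assumptions and tools, Section 3 contains the limit theorems, and Section 4 the comparisons.

## 2. Assumptions and Preliminaries

Put $U=F(X)$, $V=G(Y)$ and $\Gamma(u,v)=P(V\le v\mid U=u)$, so that $G_x(y)=\Gamma(F(x),G(y))$. We write $u=F(x)$ and $v=G(y)$ throughout. Computing Fourier coefficients gives

$$I_{[v'\le v]}=v+\sum_{l\ge1}\chi_l(v')\psi_l(v)\tag{2.1}$$

in $L^2[0,1]$, in either variable. Hence $\Gamma(u,v)=v+\sum_l\theta_l(u)\psi_l(v)$, where $\theta_l(u)=E[\chi_l(V)\mid U=u]$. Let $\nu_l(u)=\operatorname{Var}(\chi_l(V)\mid U=u)$. Then

$$\nu_l=(\pi l)^{-2}+\sqrt2(\pi l)^{-1}\theta_{2l}-\theta_l^2,\qquad \bar\nu_l:=\int_0^1\nu_l=(\pi l)^{-2}-\int_0^1\theta_l^2.\tag{2.2}$$

The loss and risk of an estimator $T$ are

$$L(T)=\iint\{T_x(y)-G_x(y)\}^2\,dG(y)\,dF(x),\qquad R(T)=EL(T).$$

Fix an integer $\beta\ge2$ (it is $m+1$ in [15]). Put $r=2\beta/(2\beta+1)$ and $a_n=n^{-1/(2\beta+1)}$, so that $(na_n)^{-1}=a_n^{2\beta}=n^{-r}$. Let $\mathcal X=\sigma(X_1,\dots,X_n)$. The letter $C$ denotes constants that may change from line to line.

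### 2.1. Assumptions

**A.I.** $F$ and $G$ are continuous. This is assumed throughout.

**A.II** (local smoothness). The point $u=F(x)$ lies in $(0,1)$. In a neighborhood of $u$, each $\Gamma(\cdot,v)$ has $\beta$ continuous derivatives, bounded uniformly in $v$.

**A.III** (kernels).

(i) The kernel $k$ belongs to the set $\mathcal K$ of compactly supported Lipschitz functions with $\int k=1$ and $\int z^jk(z)\,dz=0$ for $1\le j<\beta$. With $\hat k(\omega)=\int e^{i\omega z}k(z)\,dz$, put

$$\kappa=\int k^2,\qquad \mu=\frac1{\beta!}\int z^\beta k(z)\,dz,\qquad M=\sup_{\omega\ne0}\frac{|\hat k(\omega)-1|}{|\omega|^\beta}.$$

(ii) The functions $W_n(t,z)$ vanish for $|t|>t_0$. They are bounded, Lipschitz in $t$ and of bounded variation in $z$, uniformly in $n$ and in the other argument.

**A.IV** (global smoothness). For $s\ge0$ and $Q>0$, we write $H\in\mathcal H(s,Q)$ if each $\theta_l$ has an absolutely continuous $(\beta-1)$th derivative on $[0,1]$ and

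$$\sum_{l\ge1}l^{2s}q_l\le Q,\qquad q_l=\int_0^1(\theta_l^{(\beta)})^2.$$

For $s=0$ this bounds $\iint(\partial_u^\beta\Gamma)^2$ by $Q$. If $(U,V)$ has a square integrable density $g$, the case $s=1$ says that $\iint(\partial_u^\beta g)^2\le\pi^2Q$. That case asks only that the conditional density be smooth in the covariate. Unlike A.II, assumption A.IV restricts $\Gamma$ up to $u=0$ and $u=1$.

### 2.2. Preliminaries

Put $d_n=(\log n/n)^{1/2}$, $E_n=\{\|F_n-F\|_\infty\le d_n\}$ and $E_n'=\{\|G_n-G\|_\infty\le d_n\}$. For $f$ on $[0,1]$ let $\|f\|_*=\sup|f|+\sup|f'|$. The following facts are known.

**PROPOSITION 2.1.**

(i) *(Massart [14].) $P(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$. In particular, $E_n$ and $E_n'$ each fail with probability at most $2n^{-2}$.*

(ii) *(Sobolev's inequality.) $\|f\|_*^2\le C\{\int_0^1f^2+\int_0^1(f^{(\beta)})^2\}$.*

(iii) *(A standard form of Talagrand's convex distance inequality [21, Theorem 4.1.1].) Let $Z$ have independent coordinates. Suppose that for each $z$ there are $\alpha_i(z)\ge0$ with $\sum\alpha_i(z)^2\le\sigma^2$ and $f(z)\le f(z')+\sum_{i:z_i\ne z_i'}\alpha_i(z)$ for all $z'$. Then $P(|f(Z)-\operatorname{med}f(Z)|\ge t)\le4e^{-t^2/4\sigma^2}$.*

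(iv) *(The van Trees inequality [7].) Let a finite-dimensional parameter $\vartheta$ have a compactly supported $C^1$ prior density with finite information matrix $I_0$. Let the likelihood be positive and smooth in $\vartheta$, with bounded information matrix $I(\vartheta)$. Then for all vectors $d,e$ with $e\neq0$ and every statistic $T$,*

$$E(T-d^\top\vartheta)^2\ge\frac{(d^\top e)^2}{e^\top\{EI(\vartheta)+I_0\}e}.$$

Since $|\theta_l|\le\sqrt2/(\pi l)$, part (ii), (2.2) and the Cauchy–Schwarz inequality give, uniformly over $\mathcal H(0,Q)$,

$$\sum_l\|\theta_l\|_*^2\le C,\qquad\sum_l\|\nu_l\|_*\le C.\tag{2.3}$$

For $k\in\mathcal K$, Taylor's formula with integral remainder gives a bounded, compactly supported $p$ such that

$$\int k(z)f(u+az)\,dz-f(u)=a^\beta\int p(z)f^{(\beta)}(u+az)\,dz.\tag{2.4}$$

Taking $f(z)=z^\beta$ and $f(z)=e^{i\omega z}$ shows that $\int p=\mu$ and $\sup|\hat p|=M$.

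## 3. Asymptotics of $\widehat G_{nx}$

Assumption A.III(v) of [15] requires the kernel to converge to a multiple of $I_{[z\le y]}$, and this fixes the limiting variance. We first remove that requirement, together with the condition $na^3\to\infty$. The argument is the familiar one of conditioning on the covariates.

**THEOREM 3.1.** *Assume A.II and A.III(ii), and let $a=a(n)\to0$ with $na\to\infty$. Put*

$$T_n=\frac1{na}\sum_iW_n\Big(\frac{F_n(X_i)-F_n(x)}a,Y_i\Big),\qquad \bar T_n=\int E[W_n(t,Y)\mid U=u+at]\,dt.$$

(a) *$T_n-\bar T_n=O((\log n/na)^{1/2})$ a.s.*

(b) *If $\sigma_n^2=\int\operatorname{Var}(W_n(t,Y)\mid U=u)\,dt\to\sigma^2$, then $(na)^{1/2}(T_n-\bar T_n)\xrightarrow{\mathcal L}N(0,\sigma^2)$.*

PROOF. By integration by parts, the first two moments of $W_n(t,Y)$ given $U=u'$ are Lipschitz in $(t,u')$, uniformly in $n$, for $u'$ near $u$. Let $D_n=\|F_n-F\|_\infty$ and $t_i=(F_n(X_i)-F_n(x))/a$. Then $|U_i-u-at_i|\le2D_n$. Once $a$ and $D_n$ are small, the $t_i$ run through all multiples of $1/(na)$ in $[-t_0,t_0]$. Comparing Riemann sums with integrals,

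$$E[T_n\mid\mathcal X]=\bar T_n+O(D_n+1/na),\qquad na\operatorname{Var}(T_n\mid\mathcal X)=\sigma_n^2+O(a+D_n+1/na).$$

Given $\mathcal X$, $T_n$ is a sum of $O(na)$ independent terms of size $O(1/na)$. Hoeffding's inequality, Proposition 2.1(i) and the Borel–Cantelli lemma give (a). Lindeberg's theorem, applied conditionally, gives (b), because $(na)^{1/2}D_n\to0$ in probability. $\square$

REMARK 3.1. For the kernels of [15], with their bounds read as uniform in $n$, the normalizing denominator is $1+O(1/na)$ and $\sigma^2=G_x(y)(1-G_x(y))\int k^2$. Their bandwidth conditions make $\log n$ and $\log(1/a)$ comparable. Theorem 3.1 and their computation of the bias therefore contain their main theorem.

We now specify (1.1). A *tuning* is a vector $\gamma=(k;c_0,\dots,c_K)$ with $k\in\mathcal K$, $K\ge0$ and $c_l>0$. Put $c_l=c_0$ for $l>K$. Let $\delta_n=a_n^{1/2}$ and $h_n=a_n^{5/4}$. Call $x$ *interior* if $\delta_n\le F_n(x)\le1-\delta_n$, and in that case set

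$$w_{il}(x)=\frac1{nc_la_n}\,k\Big(\frac{F_n(X_i)-F_n(x)}{c_la_n}\Big).\tag{3.1}$$

For other $x$, and all $l$, set $w_{il}(x)=(nh_n)^{-1}k_+(\pm\{F_n(X_i)-F_n(x)\}/h_n)$. Here $k_+\in\mathcal K$ is a fixed kernel supported in $[0,1]$, and the sign is $+$ at the left end and $-$ at the right end. Denote the resulting estimator by $\widehat G_n^\gamma$.

The sums $\sum_i|w_{il}|$ are bounded. Hence

$$\text{replacing }G_n\text{ by }G\text{ in (1.1) changes it by at most }C\|G_n-G\|_\infty.\tag{3.2}$$

Under A.II put $B(\cdot)=\partial_u^\beta\Gamma(u,\cdot)$, $B_l=\int B\psi_l$ and $k_c=c^{-1}k(\cdot/c)$, and define

$$W(t,z)=k_{c_0}(t)I_{[z\le y]}+\sum_{l\le K}\{k_{c_l}(t)-k_{c_0}(t)\}\psi_l(v)\chi_l(G(z)).$$

**COROLLARY 3.1.** *Assume A.II.*

(a) *$(na_n)^{1/2}(\widehat G^\gamma_{nx}(y)-G_x(y))\xrightarrow{\mathcal L}N(m_\gamma,\sigma_\gamma^2)$, where*

$$m_\gamma=\mu\Big\{c_0^\beta B(v)+\sum_{l\le K}(c_l^\beta-c_0^\beta)B_l\psi_l(v)\Big\},\qquad\sigma_\gamma^2=\int\operatorname{Var}(W(t,Y)\mid U=u)\,dt.$$

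(b) *Suppose that $0<v<1$ and $\mu B(v)\ne0$. Suppose also that $B$ and $\Gamma(u,\cdot)$ are differentiable at $v$, the latter with derivative $g_0>0$. Then some tuning with kernel $k$ makes $m_\gamma^2+\sigma_\gamma^2$ strictly smaller than its minimum over the tunings with kernel $k$ and $K=0$.*

PROOF. Part (a) follows from (3.2), Theorem 3.1(b) and (2.4).

For (b), let $\Sigma(v')=\Gamma(u,v\wedge v')-\Gamma(u,v)\Gamma(u,v')$. When $K=0$ the second moment is $\kappa\Sigma(v)/c+\mu^2c^{2\beta}B(v)^2$. Its minimizer $c$ satisfies $\kappa\Sigma(v)/c=2\beta\mu^2c^{2\beta}B(v)^2$.

Take all constants equal to this $c$, except $c_l=ce^\varepsilon$ for one $l\ge1$. By (2.1), the conditional covariance of $I_{[V\le v]}$ and $\chi_l(V)$ is $\int\Sigma\psi_l$. Also

$$2\int k_c(k_{c_l}-k_c)=\int k_{c_l}^2-\int k_c^2-\int(k_{c_l}-k_c)^2=-\varepsilon\kappa/c+O(\varepsilon^2).$$

The derivative of $m_\gamma^2+\sigma_\gamma^2$ at $\varepsilon=0$ is therefore $(\kappa/c)\psi_l(v)\int D\psi_l$, where $D=\Sigma(v)B/B(v)-\Sigma$.

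Suppose this vanishes for every $l$. Then the sine series of $D$ contains only functions $\psi_l$ with $\psi_l(v)=0$, and these are odd about $v$. So $D(v+t)+D(v-t)=0$ for almost all small $t>0$. But $D(v)=0$, and the differentiability assumptions give $D(v+t)+D(v-t)=g_0t+o(t)$. This contradiction proves (b). $\square$

We turn to the integrated loss. On $E_n$, for large $n$, define $S_lf(x)=\int k(z)f(u+c_la_nz)\,dz$ for interior $x$, and $S_lf(x)=\int k_+(z)f(u\pm h_nz)\,dz$ otherwise. All arguments of $f$ then lie in $[0,1]$. Put

$$\xi_l=\sum_iw_{il}\{\chi_l(V_i)-\theta_l(U_i)\},\qquad b_l=S_l\theta_l-\theta_l(u),\qquad\Lambda_n=\int\sum_{l\ge1}(\xi_l+b_l)^2\,dF.$$

**LEMMA 3.1.** *Fix $\gamma$ and $Q$. The following hold for large $n$, with nonrandom error bounds that are uniform over $\mathcal H(0,Q)$.*

(a) *On $E_n\cap E_n'$, $|L(\widehat G_n^\gamma)^{1/2}-\Lambda_n^{1/2}|\le Cd_n$.*

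(b) *On $E_n$, $n^r\int\sum_lE[\xi_l^2\mid\mathcal X]\,dF=\kappa\sum_l\bar\nu_l/c_l+o(1)$.*

(c) *On $E_n$, $n^r\int\sum_lb_l^2\,dF\le M^2\sum_lc_l^{2\beta}q_l+o(1)$.*

*Moreover, for each fixed $H$ in the class, the left side of (c) equals $\mu^2\sum_lc_l^{2\beta}q_l+o(1)$ on $E_n$.*

PROOF. On $E_n$ we have $|U_i-u-F_n(X_i)+F_n(x)|\le2d_n$. Also $(nh_n)^{-1}\le d_n\le h_n$. The Riemann sum argument of Theorem 3.1 gives

$$\Big|\sum_iw_{il}f(U_i)-S_lf\Big|\le Cd_n\|f\|_*\quad\text{for all }x,\tag{3.3}$$

$$\Big|nc_la_n\sum_iw_{il}^2f(U_i)-\kappa f(u)\Big|\le Ca_n\|f\|_*\quad\text{for interior }x.\tag{3.4}$$

After the replacement (3.2), expansion (2.1) shows that the estimator, as an element of $L^2(dv)$, equals

$$v\sum_iw_{i0}+\sum_{l\ge1}\psi_l(v)\sum_iw_{il}\chi_l(V_i).\tag{3.5}$$

Apply (3.3) to $f=1$ and $f=\theta_l$. Parseval's identity and (2.3) give (a).

Next, $E[\xi_l^2\mid\mathcal X]=\sum_iw_{il}^2\nu_l(U_i)$. For interior $x$ use (3.4) and (2.3). The remaining $x$ have $F$-measure $O(\delta_n)$ and contribute $O(\delta_n/nh_n)=O(a_n^{1/4}n^{-r})$. This proves (b).

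Extend $\theta_l^{(\beta)}$ by zero to $\mathbb R$. By (2.4), for interior $x$,

$$b_l=(c_la_n)^\beta\int p(z)\theta_l^{(\beta)}(u+c_la_nz)\,dz.$$

By Plancherel's theorem, this integral has squared $L^2(du)$ norm at most $M^2q_l$. It converges in $L^2(du)$ to $\mu\theta_l^{(\beta)}$. The same bound for $k_+$ shows that the remaining $x$ contribute at most $CQh_n^{2\beta}=o(n^{-r})$. This proves (c). Every $x$ with $2\delta_n\le u\le1-2\delta_n$ is interior, so dominated convergence in $l$ gives the last assertion. $\square$

**THEOREM 3.2.** *Fix a tuning $\gamma$.*

(a) *If $H\in\mathcal H(0,Q)$, then $n^rR(\widehat G_n^\gamma)\to A(\gamma,H)$ and $n^rL(\widehat G_n^\gamma)\to A(\gamma,H)$ a.s., where*

$$A(\gamma,H)=\sum_{l\ge1}\big(\kappa\bar\nu_l/c_l+\mu^2c_l^{2\beta}q_l\big).$$

(b) *For $s\ge0$,*

$$\limsup_n\,n^r\sup_{\mathcal H(s,Q)}R(\widehat G_n^\gamma)\le\sum_{l\ge1}\frac{\kappa}{(\pi l)^2c_l}+M^2Q\sup_{l\ge1}\frac{c_l^{2\beta}}{l^{2s}}.$$

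PROOF. The loss is bounded, and so is $\Lambda_n$ on $E_n$. Lemma 3.1(a) and Proposition 2.1(i) thus give $R^{1/2}=(E\Lambda_nI_{E_n})^{1/2}+O(d_n)$. We have $d_n^2=o(n^{-r})$, $E[\xi_l\mid\mathcal X]=0$ and $\bar\nu_l\le(\pi l)^{-2}$. Both statements about $R$ now follow from the lemma.

For the a.s. statement, condition on $\mathcal X$ and work on $E_n$. Regard $\Lambda_n^{1/2}$, the norm of $\xi+b$ in $L^2(F;\ell^2)$, as a function of $V_1,\dots,V_n$. Let $\phi$ be a unit vector in the direction of $\xi+b$, and let $\bar w_i=\max_l|w_{il}|$. By (2.1), $\sum_l\{\chi_l(v')-\chi_l(v'')\}^2\le1$. Hence Proposition 2.1(iii) applies with $\alpha_i=\int\bar w_i\|\phi\|_{\ell^2}\,dF$.

We have $\sum_i\bar w_i\le C$. We also have $\int\bar w_i\,dF\le C/n$, since $\{x:|F_n(x)-F_n(X_i)|\le h\}$ has $F$-measure at most $2h+2d_n$. Therefore

$$\sum_i\alpha_i^2\le\sum_i\int\bar w_i\,dF\int\bar w_i\|\phi\|_{\ell^2}^2\,dF\le C/n.$$

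It follows that the conditional median of $\Lambda_n^{1/2}$ is within $Cn^{-1/2}$ of $E[\Lambda_n\mid\mathcal X]^{1/2}$. It also follows that $\Lambda_n^{1/2}$ is within $Cd_n$ of this median, except with probability $O(n^{-2})$. Lemma 3.1 and the Borel–Cantelli lemma finish the proof. $\square$

REMARK 3.2. The estimator (1.1) is smoothed in the sense that it pools information across levels of the response. Its jumps in $y$ are $O(1/nh_n)$, so it may be interpolated to a continuous function without affecting our results. Like other estimators with signed kernels, it need not be monotone.

## 4. Relative Deficiencies of the Unsmoothed Estimators

We first choose the tuning from the data. Fix a list $\gamma_1,\gamma_2,\dots$ of tunings. Put $m=\lceil n/\log n\rceil$ and $n'=n-2m$. Let $T^j$ be $\widehat G_{n'}^{\gamma_j}$, computed from the first $n'$ observations and truncated to $[0,1]$. Define $\widetilde G_n$ as the first $T^j$, $j\le n$, that minimizes

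$$\sum_{i=n'+1}^{n'+m}\big\{I_{[Y_i\le Y_{i+m}]}-T^j_{X_i}(Y_{i+m})\big\}^2.$$

**LEMMA 4.1.** *For each $\varepsilon>0$ there is $C_\varepsilon$, not depending on $H$, such that with probability at least $1-2n^{-2}$,*

$$L(\widetilde G_n)\le(1+\varepsilon)\min_{j\le n}L(\widehat G_{n'}^{\gamma_j})+C_\varepsilon(\log n)^2/n.$$

PROOF. Condition on the first $n'$ observations. From each summand subtract $\{I_{[Y_i\le Y_{i+m}]}-G_{X_i}(Y_{i+m})\}^2$, which does not depend on $j$. The differences are independent and bounded by one. They have mean $L_j=L(T^j)$ and second moment at most $4L_j$.

Let $0<\eta<1$. By Bernstein's inequality, their average differs from $L_j$ by more than $\eta L_j+t$ with probability at most $2e^{-m\eta t/10}$. Take $t=30\log n/(\eta m)$ and sum over $j\le n$. Outside the resulting event,

$$(1-\eta)L(\widetilde G_n)\le(1+\eta)\min_jL_j+2t.$$

Truncation does not increase the loss, and the lemma follows. $\square$

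Since $n'/n\to1$ and $L(\widetilde G_n)\le1$, every asymptotic upper bound that Theorem 3.2 gives for a listed tuning also holds for $\widetilde G_n$.

**LEMMA 4.2.** *There are $k_j\in\mathcal K$ with $\limsup M(k_j)\le1$ and*

$$\limsup\kappa(k_j)\le\kappa^*:=\frac1{2\pi}\int(1-|\omega|^\beta)_+^2\,d\omega=\frac{2\beta^2}{\pi(\beta+1)(2\beta+1)}.$$

PROOF. Choose an even $f\in C_c^\infty$, equal to one near zero, with $(1-|\omega|^\beta)_+\le f\le1$ and $(2\pi)^{-1}\int f^2\le\kappa^*+\varepsilon$. It is the Fourier transform of a real Schwartz function $k_0$ with integral one and all higher moments zero. Moreover $M(k_0)\le1$.

Multiply $k_0$ by a smooth cutoff at distance $t$. Restore the moments of order below $\beta$ by adding a linear combination of $\beta$ fixed functions in $C_c^\infty$. Its coefficients tend to zero as $t\to\infty$.

The result lies in $\mathcal K$. Its difference $d$ from $k_0$ has vanishing moments of order below $\beta$, so $|\hat d(\omega)|\le|\omega|^\beta\int|z|^\beta|d(z)|\,dz$. This integral and $\int d^2$ both tend to zero. $\square$

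We shall also use the identity

$$\inf_{c>0}(A_1/c+A_2c^{2\beta})=(2\beta+1)(2\beta)^{-r}A_1^rA_2^{1-r},\qquad A_1,A_2\ge0.\tag{4.1}$$

### Relative Efficiency and Deficiency

As in [15], we first hold the distribution and the kernel fixed. Put $\bar\nu=\sum\bar\nu_l$, $q=\sum q_l$ and

$$e(H)=\Big\{\sum_l(\bar\nu_l/\bar\nu)^r(q_l/q)^{1-r}\Big\}^{1/r}.$$

**THEOREM 4.1.** *Let $H\in\mathcal H(0,Q)$ be absolutely continuous with $q>0$, and let $k\in\mathcal K$ have $\mu\ne0$. Let $A_0=\min_cA((k;c),H)$ be the best constant of the unsmoothed RNN estimator. Let the list consist of all tunings with kernel $k$ and rational constants. Then*

$$\limsup n^rR(\widetilde G_n)\le e(H)^rA_0,\qquad\limsup n^rL(\widetilde G_n)\le e(H)^rA_0\quad\text{a.s.}$$

*Always $e(H)\le1$. If $\liminf_l l^2q_l=0$, and in particular if $\sum lq_l<\infty$, then $e(H)<1$.*

PROOF. Take $c_0=1$, minimize the first $K$ terms of $A(\gamma,H)$ separately by (4.1), and let $K\to\infty$. This gives $\inf_jA(\gamma_j,H)=e(H)^rA_0$. Now apply Theorem 3.2(a) and Lemma 4.1.

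By Hölder's inequality $e(H)\le1$, with equality only if $q_l/q=\bar\nu_l/\bar\nu$ for all $l$. The pair $(U,V)$ has a density. By the Riemann–Lebesgue lemma, $l\theta_l(u)\to0$ boundedly for almost every $u$. Hence $(\pi l)^2\bar\nu_l\to1$ by (2.2), and equality would force $l^2q_l$ to have a positive limit. $\square$

REMARK 4.1. The best unsmoothed tuning thus needs asymptotically at least $n/e(H)$ observations to match $\widetilde G_n$. For the copula density $1+\cos(2\pi u)\cos(\pi lv)$ we have $e(H)=\bar\nu_l/\bar\nu\le6/(\pi l)^2$, so the gain can be arbitrarily large.

Next we compare whole classes of estimators, with no restriction on the kernel.

An estimator is *unsmoothed* if $T_x(y)$ is a measurable function of $x$, $y$ and $(X_i,I_{[Y_i\le y]})_{i\le n}$. This includes RNN, Nadaraya–Watson, local polynomial and local logistic estimators [9], even with bandwidths chosen from these data separately at each level.

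A sequence of estimators is of *Heaviside type* if

$$T_x(y)=\sum_iw_i(x)J_i(x,y-Y_i),\qquad\int_{-1}^1\{J_i(x,z)-I_{[z\ge0]}\}^2dz\le\varepsilon_n^2,$$

where $w_i$ and $J_i$ depend only on $n$ and the covariates, and $\varepsilon_n\to0$ is nonrandom. This includes both smoothed estimators of [15, Section 4]. It also includes those of [10] and [13] with nonrandom vanishing bandwidths.

With $\zeta$ the Riemann zeta function, put

$$z_s=\zeta(2+s/\beta),\qquad\lambda(z)=\frac{\beta z}{\pi^3(\beta+1)},\qquad\Pi(z)=\{(2\beta+1)Q\}^{1-r}\lambda(z)^r.$$

**THEOREM 4.2.** *Let $s\ge0$ and $Q>0$, and write $\bar R(T)=\sup_{\mathcal H(s,Q)}R(T)$. Let the list consist of all tunings with a kernel from Lemma 4.2 and rational constants, so that $\widetilde G_n$ depends on neither $s$ nor $Q$.*

(a) *With the infimum taken over all estimators,*

$$\lim n^r\bar R(\widetilde G_n)=\lim n^r\inf_T\bar R(T)=\Pi(\zeta(2+s/\beta)).$$

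*Moreover, $\limsup n^rL(\widetilde G_n)\le\Pi(\zeta(2+s/\beta))$ a.s. for each $H\in\mathcal H(s,Q)$.*

(b) *Every sequence of Heaviside type satisfies $\liminf n^r\bar R(T_n)\ge\Pi(\zeta(2))$. This bound is attained by a sequence of unsmoothed RNN estimators.*

(c) *If $s>0$, there is $\Pi'>\Pi(\zeta(2+s/\beta))$ such that every sequence of unsmoothed estimators satisfies $\liminf n^r\bar R(T_n)\ge\Pi'$.*

PROOF. *Upper bounds.* Take $c_0=c$ and $c_l=cl^{s/\beta}$ for $1\le l\le K$. As $K\to\infty$, the bound in Theorem 3.2(b) tends to

$$\kappa z_s/(\pi^2c)+M^2Qc^{2\beta}.$$

For $\kappa=\kappa^*$ and $M=1$, its minimum over $c$ is $\Pi(z_s)$, by (4.1). For each $K$ the bound is continuous in the constants, so rational constants suffice. Lemmas 4.1 and 4.2 give the upper bound on the risk in (a). Since $A(\gamma,H)$ is at most the bound in Theorem 3.2(b), they also give the a.s. bound.

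With $K=0$ the same computation gives $\Pi(\zeta(2))$. Letting the kernel change slowly enough with $n$ proves attainment in (b).

*A family of distributions.* For the lower bounds take $F$ and $G$ uniform on $[0,1]$. Let $\phi_1,\phi_2,\dots$ be the nonconstant members of the orthonormal trigonometric basis, with frequencies $\omega_j=2\pi\lceil j/2\rceil$. Define $c(z)$ by $c(z)^{2\beta+1}=\lambda(z)/\{(2\beta+1)Q\}$, so that $\lambda(z)/c(z)=\Pi(z)$.

Fix $K$, $\varepsilon>0$ and $c>c(z_s)$. For $l\le K$ put

$$t_j=ca_n\omega_j,\qquad\rho_l(t)=(l^{-s}t^{-\beta}-1)_+,\qquad\tau_{jl}^2=\frac{\rho_l(t_j)}{n(\pi l)^2}.$$

Only the $O(1/a_n)$ pairs with $\tau_{jl}>0$ are used. For bounded continuous $f$ on $(0,\infty)$ that vanishes on $[1,\infty)$,

$$n^{r-1}\sum_jf(t_j)\to\frac1{\pi c}\int_0^1f.\tag{4.2}$$

Let $\vartheta_{jl}=\tau_{jl}Z_{jl}$. The $Z_{jl}$ are independent, with a common compactly supported $C^1$ density of second moment one and Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled normal density will do. Consider

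$$g(u,v)=1+\sum_{j,l}\vartheta_{jl}\phi_j(u)\psi_l'(v).\tag{4.3}$$

Since $\beta\ge2$,

$$\sum_{j,l}\tau_{jl}\le Cn^{-1/2}a_n^{-\beta/2}\log n\le Cn^{-1/4}\log n.$$

So $g\to1$ uniformly in $(u,v,\vartheta)$. For large $n$, $g$ is a density with uniform marginals, and $\theta_l=\sum_j\vartheta_{jl}\phi_j$.

The quantity $\sum_ll^{2s}q_l=\sum_{j,l}l^{2s}\omega_j^{2\beta}\vartheta_{jl}^2$ is a sum of $O(1/a_n)$ independent terms of size $O(a_n)$. Write $z_{s,K}=\sum_{l\le K}l^{-2-s/\beta}$. By (4.2), the mean of this quantity tends to

$$\frac1{\pi c^{2\beta+1}}\sum_{l\le K}\frac{l^{2s}}{(\pi l)^2}\int_0^1t^{2\beta}\rho_l(t)\,dt=\frac{\lambda(z_{s,K})}{(2\beta+1)c^{2\beta+1}}<Q.\tag{4.4}$$

By Hoeffding's inequality, the prior gives mass at most $e^{-1/(Ca_n)}$ to the complement of $\mathcal H(s,Q)$. In (a) and (c) we may truncate the estimator to $[0,1]$, so that its loss is at most one. Then $\bar R(T)$ is at least the prior average of $R(T)$, minus $o(n^{-r})$.

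*Lower bound in (a).* The sample information for $\vartheta_{jl}$ is $n\iint\phi_j^2\psi_l'^2/g=n(\pi l)^2(1+o(1))$, uniformly. By Bessel's inequality and Proposition 2.1(iv), for large $n$ the average risk is at least

$$\frac1{1+\varepsilon}\sum_{j,l}\frac1{n(\pi l)^2+\tau_{jl}^{-2}}=\frac1{1+\varepsilon}\sum_{j,l}\frac{(1-l^st_j^\beta)_+}{n(\pi l)^2}\sim\frac{\lambda(z_{s,K})}{(1+\varepsilon)c}\,n^{-r}.$$

Let $\varepsilon\to0$, $K\to\infty$ and $c\downarrow c(z_s)$. This proves (a).

*Proof of (c).* For $A_1,A_2\ge0$ put

$$\mathfrak h(A_1,A_2)=\min_{\alpha}\{(1-\alpha)^2A_1+\alpha^2A_2\}=\frac{A_1A_2}{A_1+A_2},$$

with $\mathfrak h(0,0)=0$. Let $\Phi_K(t,v)=\sum_{l\le K}(\pi l)^{-2}\psi_l(v)^2\rho_l(t)$.

Fix $v\in(0,1)$ and $j$ with $t_j<1$. The statistic $\int\{T_u(v)-v\}\phi_j(u)\,du$ estimates $\sum_l\vartheta_{jl}\psi_l(v)$, and it depends only on $(U_i,I_{[V_i\le v]})_{i\le n}$. Apply Proposition 2.1(iv) to these reduced data. In the coordinates $\vartheta_{jl}$, $l\le K$, take $d_l=\psi_l(v)$ and $e_l=\tau_{jl}^2\psi_l(v)$, and take zero in the others.

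Then $d^\top e=\Phi_K(t_j,v)/n=:S>0$, and $e^\top I_0e\le(1+\varepsilon)S$. Since $g\to1$ uniformly,

$$e^\top I(\vartheta)e=nS^2\int\frac{\phi_j(u)^2\,du}{\Gamma(u,v)\{1-\Gamma(u,v)\}}\le\frac{(1+\varepsilon)nS^2}{v(1-v)}$$

for large $n$, uniformly in $j$ and $v$. The average squared error of the statistic is therefore at least $\{(1+\varepsilon)n\}^{-1}\mathfrak h(\Phi_K(t_j,v),v(1-v))$.

Sum over $j$, integrate over $v$, and use Bessel's inequality, (4.2) and Fatou's lemma. Passing to the limit in $\varepsilon$, $K$ and $c$ as before gives the bound in (c) with

$$\Pi'=\frac1{\pi c(z_s)}\int_0^1\!\!\int_0^1\mathfrak h\big(\Phi_\infty(t,v),v(1-v)\big)\,dt\,dv.$$

It remains to show that $\Pi'>\Pi(z_s)$. Put $p_l=(\pi l)^{-2}\psi_l(v)^2$. By (2.1), $\sum p_l=v(1-v)$. As a minimum of linear functions, $\mathfrak h$ is superadditive, so

$$\mathfrak h\Big(\sum_lp_l\rho_l(t),\sum_lp_l\Big)\ge\sum_l\mathfrak h(p_l\rho_l(t),p_l)=\sum_lp_l(1-l^st^\beta)_+.$$

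The right side integrates to $\pi\lambda(z_s)$. For $2^{-s/\beta}<t<1$ only $\rho_1(t)$ is positive. There the inequality is strict, because $0<p_1<v(1-v)$. This proves (c).

*Lower bound in (b).* Now take $c>c(\zeta(2))$ and $K=1$ in (4.3). Let $\vartheta_{j1}=\tau_jZ_j$, where the $Z_j$ are independent random signs and $\tau_j^2=\rho_1(t_j)/(6n)$. Again $g\to1$ uniformly. As in (4.4), $q_1\to\lambda(\zeta(2))/\{(2\beta+1)c^{2\beta+1}\}<Q$. So for large $n$ all these distributions belong to $\mathcal H(s,Q)$.

Condition on $\mathcal X$, whose law does not depend on the signs. In $L^2(dv)$, $J_i(u,v-V_i)$ is within $\varepsilon_n$ of $I_{[V_i\le v]}$. The integrated conditional variance of this indicator is $\int\Gamma(1-\Gamma)\,dv=1/6+o(1)$. Hence the integrated conditional variance of $T$ is at least $(1/6-o(1))\sum_i\int w_i^2$. We may assume that this is finite.

For the bias, put

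$$\eta_i(u)=\iint J_i(u,v-v')\psi_1(v)\psi_1'(v')\,dv\,dv'=1+O(\varepsilon_n),\qquad\tilde w_i=w_i\eta_i.$$

The $\psi_1$-coefficient of the conditional bias is a term free of the signs, plus

$$\sum_j\tau_jZ_j\Big\{\sum_i\tilde w_i(u)\phi_j(U_i)-\phi_j(u)\Big\}.$$

Let $y_{ij}=\int\tilde w_i\phi_j$. Average over the signs and use Bessel's inequality. The average conditional risk is at least $1-o(1)$ times

$$\sum_j\Big[\frac16\sum_iy_{ij}^2+\tau_j^2\Big\{\sum_iy_{ij}\phi_j(U_i)-1\Big\}^2\Big]\ge\sum_j\Big\{\tau_j^{-2}+6\sum_i\phi_j(U_i)^2\Big\}^{-1},$$

where the right side is the minimum of the left over the $y_{ij}$. By Jensen's inequality its expectation is at least

$$\sum_j(\tau_j^{-2}+6n)^{-1}=\frac1{6n}\sum_j(1-t_j^\beta)_+\sim\frac{\lambda(\zeta(2))}c\,n^{-r}.$$

Let $c\downarrow c(\zeta(2))$. $\square$

For a sequence $(T_N)$ of estimators, let $\mathcal N(n)=\inf\{N:\bar R(T_N)\le\bar R(\widetilde G_n)\}$. Its deficiency is $\mathcal N(n)-n$.

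**COROLLARY 4.1.** *In the setting of Theorem 4.2, let $s>0$. Every sequence of Heaviside type satisfies*

$$\liminf_{n\to\infty}\frac{\mathcal N(n)-n}n\ge\frac{\zeta(2)}{\zeta(2+s/\beta)}-1,$$

*and equality is attained. For every sequence of unsmoothed estimators the lower limit is positive.*

PROOF. The class contains distinct, mutually absolutely continuous distributions with the same marginals. Hence $\bar R(T_N)>0$ for each $N$, and so $\mathcal N(n)\to\infty$. Now apply Theorem 4.2, noting that $\Pi(z)$ is proportional to $z^r$. $\square$

REMARK 4.2. For $\beta=2$ the bound in Corollary 4.1 is about $22.6\%$ when $s=1$ and $36.8\%$ when $s=2$. It tends to $\pi^2/6-1$ as $s\to\infty$. For $s=0$, Theorem 4.2 shows that no estimator gains uniformly to first order, so some mixed smoothness is necessary. We have not determined the exact minimax constant for the class in part (c).

Finally we return to the criterion of [15], the mean squared error (MSE) at a fixed point.

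**THEOREM 4.3.** *Fix $F,G,x,y$ with $0<u<1$ and $0<v\le1/2$. Let $\mathcal H'$ consist of the $H\in\mathcal H(2,Q)$ that have these marginals and a copula density at most 2. In (3.1), replace $a_n$ by $a=n^{-1/(2\beta)}$, and take $K=\lceil1/v\rceil$, $c_0=K^{1/\beta}$ and $c_l=l^{1/\beta}$ for $1\le l\le K$. Then*

$$\limsup_n\,na\sup_{\mathcal H'}\operatorname{MSE}(\widehat G_{nx}(y))\le C_1v^{1+1/\beta},$$

*while every sequence of unsmoothed estimators satisfies*

$$\liminf_n\,na\sup_{\mathcal H'}\operatorname{MSE}(T_x(y))\ge C_2v^{1+1/(2\beta)}.$$

*The constants $C_1,C_2>0$ depend only on $\beta$, $Q$ and $k$.*

PROOF. Since $d_n^2=o(1/na)$, we may replace $G_n$ by $G$ and work on $E_n$, where $x$ is interior for large $n$. We have $\sum(\pi l)^2\int\theta_l^2=\iint(g-1)^2\le1$. Proposition 2.1(ii) gives $\sum l^2\|\theta_l\|_*^2\le C$, and hence $\sum\|\theta_l\|_*\le C$. So the series for $\Gamma$ converges uniformly, and by (3.3) the conditional bias is $\sum\psi_l(v)b_l+O(d_n)$.

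Put $\Delta=\sum_l\psi_l(v)^2/(l^2c_l)$. By (2.4), $b_l^2\le(c_la)^{2\beta-1}q_l\int p^2$. Since $c_l^{2\beta}\le l^2$ and $a^{2\beta-1}=1/na$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_l\psi_l(v)b_l\Big)^2\le CQa^{2\beta-1}\sum_l\psi_l(v)^2c_l^{2\beta-1}l^{-4}\le CQ\Delta/(na).$$

For the variance, expand the $i$th summand of the estimator as a function of $V_i$, as in (3.5). Since $g\le2$, its conditional variance is at most $2\sum_lw_{il}^2\psi_l(v)^2(\pi l)^{-2}$. The sum over $i$ is at most $C\Delta/(na)$ for large $n$. The first assertion follows from

$$\Delta\le2\pi^2v^2\sum_{l\le K}l^{-1/\beta}+2K^{-1-1/\beta}\le Cv^{1+1/\beta}.$$

For the second assertion, fix $f\in C_c^\infty$ with $\int f=0$, $f(0)\ne0$ and $\int(f^{(\beta)})^2=Q$. Let $h=(nv)^{-1/(2\beta)}$ and $\theta(u')=h^{\beta-1/2}f((u'-u)/h)$. For large $n$, the copula densities $1$ and $1+\theta(u')\psi_1'(v')$ both give members of $\mathcal H'$.

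The $\chi^2$ divergence between the two laws of $(U,I_{[V\le v]})$ is

$$\frac{\psi_1(v)^2}{v(1-v)}\int\theta^2\le Cvh^{2\beta}=C/n.$$

The Kullback–Leibler divergence between the reduced samples is therefore at most $C$. By the two-point bound [22, Theorem 2.2], every test between them has maximal error probability at least $e^{-C}/4$. The maximal MSE is thus at least a constant times $\theta(u)^2\psi_1(v)^2$, which is at least a constant times $v^{1+1/(2\beta)}/(na)$. $\square$
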